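\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Identifiability of Capsule Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capsule networks are designed to decompose their input into parts whose poses follow the viewpoint, but a classification loss sees only the lengths of the output capsules. We prove that these lengths determine everything else. Under a regularity condition, two bias-free networks with routing-by-agreement that have the same outputs have the same depth and the same capsules, and their weights agree up to renumbering and rotating capsules. They therefore parse every input in the same way. The condition holds for almost all weights, at every depth, once the input and each hidden layer have more than three times as many neurons as the largest capsule. For almost all weights the outputs also determine the number of routing iterations. It follows that a regular network with invariant outputs has equivariant capsules in every layer. In particular, invariance under spatial rotations forces pose matrices and matrix votes, and invariance under all volume-preserving linear changes of viewpoint is impossible.
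\end{abstract}

\section{Introduction}\label{sec:intro}

In a capsule network \cite{hinton11,sabour}, each capsule is a vector that stands for an object or one of its parts. Its direction describes a pose, and its length, the \emph{activation}, says whether the part is present. The coupling coefficients computed by \emph{routing-by-agreement} (RBA) assign parts to wholes. We call the activations together with the coupling coefficients the \emph{parse} of an input. When the viewpoint changes, the poses should change with it while the parse stays the same.

A classification loss, however, constrains only the activations of the last layer. This leaves two basic questions. Is the parse a property of the function that the network computes, or could another network produce the same outputs from different parts? And if the outputs ignore a change of viewpoint, must the hidden capsules follow that change?

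Peer, Stabinger and Rodr\'iguez-S\'anchez \cite{peer} related hidden capsules to outputs for one transformation. They proved that in a network without biases, negating the input negates every capsule and preserves every coupling coefficient, so that the outputs do not change. We prove the converse implication, from outputs to hidden capsules, for general groups of linear transformations. It follows from a uniqueness theorem that answers the first question as well.

The limitation found in \cite{peer} is our main tool. For small inputs, the leading term of a capsule network is a homogeneous network without routing. Its output fails to be smooth where a hidden capsule vanishes, and the weights can be read from the way these zero sets bend where they meet. Because every capsule is an odd function of the input, the Borsuk--Ulam theorem forces all the meetings that we need. The next two terms of the expansion then determine the scale of each capsule and the number of routing iterations.

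Our contributions are the following.
\begin{itemize}
\item For \emph{regular} networks (Definition~\ref{def:regular}), the outputs determine the depth, the number and dimensions of the capsules, all weights up to renumbering and rotation, and hence the parse of every input (Theorem~\ref{thm:main}).
\item Let the capsules have dimensions between $2$ and $d$, and let the input and every hidden layer have more than $3d$ neurons. Then almost every network is regular, and it is unique among \emph{all} networks of its size, whatever their weights and numbers of routing iterations (Theorem~\ref{thm:generic}).
\item In a regular network, invariant outputs force equivariant capsules (Theorem~\ref{thm:equi}). For spatial rotations, the votes must have the matrix form proposed in \cite{hinton18} (Corollary~\ref{cor:matrix}).
\end{itemize}
As in the RBA theorem of \cite{peer}, the networks have no biases and the input is the vector fed to the first capsule layer.

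Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:ident} proves the uniqueness theorem, Section~\ref{sec:generic} treats almost all weights, and Section~\ref{sec:equi} derives equivariance. Section~\ref{sec:conclusion} states what remains open.

\section{Related Work}\label{sec:related}

Hinton et al.\ \cite{hinton11} proposed capsules, Sabour et al.\ \cite{sabour} added RBA, and Hinton et al.\ \cite{hinton18} replaced vectors by pose matrices that vote by right multiplication. Peer et al.\ \cite{peer} found the sign symmetry of both routing algorithms and removed it with a bias. Lenssen et al.\ \cite{lenssen} built capsule networks that are equivariant by construction, and Ye et al.\ \cite{ye} studied the convergence of RBA. Experiments have questioned whether routing helps with affine transformations \cite{gu} and whether trained networks form meaningful parse trees \cite{mitterreiter}. We know of no earlier theorem that recovers the hidden capsules from the outputs.

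Identifiability has a long history for scalar neurons. For $\tanh$ networks it was established by Sussmann \cite{sussmann}, Fefferman \cite{fefferman}, and Vla\v{c}i\'c and B\"olcskei \cite{vlacic}. The idea of reading a deep network from the singularities of its output is Fefferman's. Rolnick and Kording \cite{rolnick} and Phuong and Lampert \cite{phuong} recover ReLU networks from the bending of their activation boundaries, and Grillo and Mont\'ufar \cite{grillo} develop this approach for general architectures. These are the closest proofs to ours, and we take from them the idea that bending orders the layers. For ReLU networks the required intersections need not exist, and even generic weights can fail to be identifiable \cite{gegenfurtner}. Polynomial networks are treated in \cite{usevich,kohn}. Among architectures with input-dependent couplings, there are results for attention without the softmax \cite{henry}, while \cite{shahverdi} lists deep softmax attention as open. Ganev et al.\ \cite{ganev} use the orthogonal weight symmetries of radial activations, including the squashing function, to compress networks. We show that regular capsule networks have no further weight symmetries except renumbering. Finally, the principle that identifiability turns invariant outputs into equivariant layers appears in \cite{agrawal,marchetti} and, in general form, in Shahverdi et al.\ \cite{shahverdi}. It takes identifiability as a hypothesis. We prove that hypothesis for regular capsule networks and apply the principle in Section~\ref{sec:equi}.

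\section{Identifiability of capsule networks}\label{sec:ident}

In this section we prove that two regular networks with the same outputs are the same network, up to renumbering and rotating capsules.

\subsection{Notation}

Fix an integer $d\ge2$. A network $\N$ has layers of capsules $C_0,\dots,C_L$, and $J_l=|C_l|$. Layer $0$ is the input, layer $L\ge1$ is the output, and the other layers are hidden. Capsule $j$ carries a vector $v_j\in\R^{d_j}$, where $2\le d_j\le d$ in the layers $l\ge1$. Layer $l$ has $n_l=\sum_{j\in C_l}d_j$ neurons. The input is $x=(v_i)_{i\in C_0}\in\R^n$, and we assume $n=n_0>3d$. Each further layer is computed by Algorithm~\ref{alg:rba}, and the output is $f(x)=(\|v_j(x)\|)_{j\in C_L}$.

\begin{algorithm}[t]
\caption{Routing-by-agreement \cite{sabour} from the capsules $i\in C_{l-1}$ to the capsules $j\in C_l$, with weight matrices $W_{ij}$ and $r_l\ge1$ iterations.}\label{alg:rba}
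\begin{algorithmic}[1]
\State $\hat u_{j|i}\gets W_{ij}v_i$, \quad $b_{ij}\gets0$
\For{$r_l$ iterations}
\State $c_{ij}\gets\exp(b_{ij})/\sum_{k\in C_l}\exp(b_{ik})$
\State $s_j\gets\sum_i c_{ij}\hat u_{j|i}$
\State $v_j\gets\|s_j\|s_j/(1+\|s_j\|^2)$
\State $b_{ij}\gets b_{ij}+v_j\cdot\hat u_{j|i}$
\EndFor
\end{algorithmic}
\end{algorithm}

Primes refer to a second network $\N'$ with the same input capsules and the same output labels. We compare outputs on a fixed set $U\subset\R^n$ that has nonempty interior and satisfies $tU\subset U$ for $0<t\le1$, for example $U=[0,1]^n$.

The networks are \emph{equivalent} if, after renumbering hidden capsules within their layers, they have the same capsules and
\[
W'_{ij}=Q_jW_{ij}Q_i^{\top}
\]
for orthogonal matrices $Q_j$, with $Q_i=I$ on the input. We call any such $Q_j$ a rotation of capsule $j$. If equivalent networks use the same $r_l$, induction over layers and iterations gives $v'_j=Q_jv_j$ and $c'_{ij}=c_{ij}$. They then have the same parse on every input.

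We use three standard tools.
\begin{itemize}
\item The Borsuk--Ulam theorem: an odd continuous map from the unit sphere of $\R^{k+1}$ to $\R^k$ has a zero \cite{matousek}.
\item The germs of real analytic functions at a point form a unique factorization domain \cite{ruiz}.
\item Dimension theory of semialgebraic sets \cite{bcr}. A semialgebraic subset with empty interior in a semialgebraic manifold has smaller dimension. A closed semialgebraic set of codimension at least two has connected complement in $\R^n$. If a semialgebraic set $X\subset\R^a\times\R^b$ has codimension at least $c$, so has its fibre over almost every point of $\R^a$. Also, $\dim X$ is at most the dimension of its projection plus the largest dimension of a fibre. Sard's theorem holds for semialgebraic $C^1$ maps, by stratification into smooth pieces.
\end{itemize}

\subsection{The limit network}

Let $\varphi(y)=\|y\|y$. This map is odd, homogeneous of degree two, and analytic away from $0$. Its derivative is Lipschitz, with
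\begin{equation}\label{eq:dphi}
D\varphi(0)=0,\qquad \|y\|\,D\varphi(y)w=\|y\|^2w+(y\cdot w)y .
\end{equation}
For $j\in C_l$ put $A_{ij}=W_{ij}/J_l$, and let $A_j$ be the block row $(A_{ij})_i$. The \emph{limit network} is
\[
z_i=x_i\ \ (i\in C_0),\qquad y_j=\sum_iA_{ij}z_i,\qquad z_j=\varphi(y_j),\qquad F=(\|y_j\|^2)_{j\in C_L}.
\]
Each $y_j$ is an odd, homogeneous, semialgebraic $C^1$ function of $x$. For $l<L$, let $G_l$ express $F$ as a function of $(z_j)_{j\in C_l}$. It is homogeneous of degree $2^{L-l}$ and has a locally Lipschitz derivative. For a hidden capsule $j\in C_l$, we write $\partial_jG_l$ for the derivative with respect to $z_j$, and $\partial_jF(x)$ for its value at the input $x$.

\begin{lemma}\label{lem:expand}
Let layer $l$ receive the input $u=(u_i)$. Put $y_j=A_ju$, $\beta_{ij}=\varphi(y_j)\cdot W_{ij}u_i$ and
\[
e_j=\sum_i\Big(\beta_{ij}-\frac1{J_l}\sum_k\beta_{ik}\Big)A_{ij}u_i .
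\]
As $u\to0$, the last iteration gives
\begin{align}
s_j&=y_j+(r_l-1)e_j+O(\|u\|^6),\label{eq:s}\\
v_j&=\varphi(y_j)-\|y_j\|^2\varphi(y_j)+(r_l-1)D\varphi(y_j)e_j+O(\|u\|^6).\label{eq:v}
\end{align}
If the vectors $v$ of a layer $l<L$ tend to $0$, the output is $G_l(v)+O(\|v\|^{2^{L-l}+2})$. For $j\in C_l$ and $t\downarrow0$,
\begin{equation}\label{eq:limit}
v_j(tx)=t^{2^l}\big(z_j(x)+o(1)\big),\qquad f(tx)=t^{2^L}\big(F(x)+o(1)\big).
\end{equation}
\end{lemma}
\begin{proof}
In every iteration $s_j=O(\|u\|)$, so $v_j=O(\|u\|^2)$ and $b_{ij}=O(\|u\|^3)$. Hence $s_j=y_j+O(\|u\|^4)$ and $v_j=\varphi(y_j)+O(\|u\|^4)$. Before the last iteration we therefore have $b_{ij}=(r_l-1)\beta_{ij}+O(\|u\|^5)$. Linearizing the softmax at $0$ gives \eqref{eq:s}, and $v_j=\varphi(s_j)(1-\|s_j\|^2)+O(\|u\|^6)$ gives \eqref{eq:v}.

By \eqref{eq:v} and induction on $k$, the results of applying $k$ routed layers and $k$ limit layers to $v$ differ by $O(\|v\|^{2^k+2})$. Since $\|z_j\|=\|y_j\|^2$, the other claims follow.
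\end{proof}

Thus $f=f'$ on $U$ implies $F=F'$ on $U$, for any numbers of routing iterations.

\subsection{Silent capsules}

A capsule $j$ of a layer $l\ge1$ is \emph{silent} at $x$ if $y_j(x)=0$. Let $Z_j$ be the set of these $x$. Let $B$ consist of $0$ and all $x$ at which the derivative of $(y_j)_{j\text{ silent at }x}$ is not surjective. Then $B$ is a closed semialgebraic cone, and $B=-B$. The set $Z_j\setminus B$ is a $C^1$ manifold of codimension $d_j$.

\begin{definition}\label{def:regular}
A network is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\dim B<n-3d$, and
\item[(R2)] for every hidden capsule $j$, we have $\partial_jF\ne0$ on a dense subset of $Z_j\setminus B$.
\end{enumerate}
\end{definition}

Condition (R1) says that capsules vanish independently outside a small set, which excludes duplicated capsules. Condition (R2) says that each hidden capsule influences the output. Some condition of this kind is necessary, since the vector of a capsule that casts only zero votes is never read by the next layer.

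Near a point $p\notin B$, the $y_j$ that vanish at $p$ are part of a $C^1$ coordinate system. So \emph{every subset of the capsules silent at $p$ is the exact set of silent capsules at points arbitrarily close to $p$}. We refer to this as perturbing $p$.

The next lemma uses the gluing argument familiar from the Krasnoselskii genus.

\begin{lemma}\label{lem:bu}
Let $K=-K$ be a closed semialgebraic cone that contains $B$ and has $\dim K<n-3d$. Suppose that $Z_j\setminus K$ is a disjoint union of finitely many relatively closed sets $X_a=-X_a$. Then one of these sets is \emph{essential}: every odd continuous map $\R^n\to\R^{2d}$ has a zero on it.

In particular, in a regular network any set of at most three non-input capsules is the exact set of silent capsules at some point outside $B$.
\end{lemma}
\begin{proof}
The unit vectors of $K$ form a set of dimension at most $n-3d-2$. Among the subspaces of dimension $3d+1$, those containing a given unit vector have codimension $n-3d-1$. Hence some such subspace meets $K$ only at $0$. Let $S$ be its unit sphere.

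Suppose that for each $a$ there is an odd continuous map $h_a$ to $\R^{2d}$ without zeros on $X_a$. The sets $X_a\cap S$ are compact, symmetric and disjoint. Choose even continuous functions $\chi_a$ on $S$ that equal $1$ on $X_a\cap S$ and $0$ on the other sets. Then $(y_j,\sum_a\chi_ah_a)$ is an odd map $S\to\R^{d_j+2d}$ without zeros. This contradicts the Borsuk--Ulam theorem.

For the last claim, take $K=B$, the single set $Z_j\setminus B$ and the odd map $(y_i,y_k)$, and perturb the resulting zero.
\end{proof}

For regular networks $\N$ and $\N'$, the union of all $Z_j$ and $Z'_{j'}$ has codimension at least two, so its complement is connected and dense. This gives an \emph{identity principle}: a continuous function on $\R^n$ that is analytic on this complement and vanishes on a nonempty open set vanishes everywhere. It applies in particular to $F-F'$.

Let $\Omega=\R^n\setminus(B\cup B')$. For capsules $j$ of $\N$ and $j'$ of $\N'$, put
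\[
X_{jj'}=\{p\in\Omega\cap Z_j\cap Z'_{j'}:\ \ker Dy_j(p)=\ker Dy'_{j'}(p)\}.
\]
This set is symmetric and closed in $\Omega$. A \emph{similarity} is a positive multiple of an orthogonal matrix.

\begin{lemma}\label{lem:match}
Let $\N,\N'$ be regular with $F=F'$. For each hidden $j$, the sets $X_{jj'}$ with $j'$ hidden partition $Z_j\cap\Omega$. Near any $p\in X_{jj'}$, the sets $Z_j$, $Z'_{j'}$ and $X_{jj'}$ coincide, and
\[
Dy'_{j'}(p)=M\,Dy_j(p)\quad\text{for a similarity }M=M(p).
\]
For an output capsule $j$ we have $X_{jj}=Z_j\cap\Omega$, and the same statements hold with $M$ orthogonal.
\end{lemma}
\begin{proof}
Suppose that $j$ is the only silent hidden capsule of $\N$ at $p\in\Omega$, and put $P=Dy_j(p)$. Near $p$ we have $F(x)=\Phi(x,\varphi(y_j(x)))$, where $\Phi$ and $y_j$ are analytic. Therefore
\begin{equation}\label{eq:kink}
F(p+\xi)=T(\xi)+\|P\xi\|\,\partial_jF(p)P\xi+O(\|\xi\|^3)
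\end{equation}
for a polynomial $T$ of degree at most two. The middle term is odd and homogeneous of degree two, so it is a polynomial only if it is zero. Thus $F$ is not $C^2$ near $p$ if $\partial_jF(p)\ne0$. Call such points \emph{visible}. By (R2) and perturbation, they are dense in $Z_j\cap\Omega$. Where no hidden capsule is silent, $F$ is analytic. Hence, within $\Omega$, the union of the hidden $Z_j$ is exactly the set of points near which $F$ is not $C^2$. So it equals the union of the hidden $Z'_{j'}$.

At $p\in\Omega$, the tangent cone of this set is the union of the subspaces $\ker Dy_j(p)$ over the silent hidden $j$. None of them contains another, because $p\notin B$. The same holds for $\N'$. A subspace that lies in a finite union of subspaces lies in one of them, so the two families of subspaces are equal. This gives the partition, and likewise a partition of each hidden $Z'_{j'}\cap\Omega$. The pieces of a finite partition into closed sets are relatively open. Hence the three sets coincide near each $p\in X_{jj'}$.

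If $p\in X_{jj'}$ is visible, then $j'$ is the only silent hidden capsule of $\N'$ at $p$. Put $P'=Dy'_{j'}(p)$ and compare the middle terms of \eqref{eq:kink} for the two networks. Squaring a nonzero component gives
\[
\|P\xi\|^2\ell(\xi)^2=\|P'\xi\|^2\ell'(\xi)^2
\]
with nonzero linear forms $\ell,\ell'$. A positive semidefinite quadratic form of rank at least two is irreducible over $\R$. So $\|P'\xi\|^2$ is a multiple of $\|P\xi\|^2$. By continuity this holds on all of $X_{jj'}$. Since $P$ and $P'$ are surjective, $P'=MP$ for a similarity $M$.

For an output capsule, $\|y_j\|=\|y'_j\|$ everywhere. Hence $Z_j=Z'_j$ and $\|P\xi\|=\|P'\xi\|$.
\end{proof}

\subsection{Recovering the weights}

The set $Z_j$ bends where a capsule of the previous layer is silent. We first show that this bend determines the weights between the two capsules.

\begin{lemma}\label{lem:bend}
Let $h,h',y_1,\dots,y_m$ be analytic maps near $p$ that vanish at $p$. Suppose that $(y_1,\dots,y_m,h)$ has a surjective derivative at $p$ and that $Dh'(p)=M\,Dh(p)$. If, near $p$, the map $h'+\sum_iE'_i\varphi(y_i)$ vanishes wherever $h+\sum_iE_i\varphi(y_i)$ does, then the matrices satisfy $E'_i=ME_i$ for all $i$.
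\end{lemma}
\begin{proof}
Complete $(y_1,\dots,y_m,h)$ to analytic coordinates centred at $p$. Given vectors $w_i$, put $a=\sum_iE_i\varphi(w_i)$ and $a'=\sum_iE'_i\varphi(w_i)$. Consider the curve
\begin{equation}\label{eq:curve}
\gamma(t):\qquad y_i=tw_i,\qquad h=-t|t|a,\qquad\text{all other coordinates }0 .
\end{equation}
On this curve $h+\sum_iE_i\varphi(y_i)=0$, so $h'(\gamma(t))=-t|t|a'$ for small $t$. Taylor's formula gives $h'(\gamma(t))=-t|t|Ma+t^2b+O(|t|^3)$ for some vector $b$. Using both signs of $t$, we get $a'=Ma$. The claim follows because $\varphi$ is surjective.
\end{proof}

To \emph{rescale} a hidden capsule by $\lambda>0$ is to multiply its incoming weights by $\lambda$ and its outgoing weights by $\lambda^{-2}$. Rescalings and rotations preserve $F$, the sets $Z_j$ and $B$, and regularity.

\begin{lemma}\label{lem:weights}
Let $\N,\N'$ be regular with $F=F'$ on a nonempty open set. Then $\N'$ is equivalent to the network with weights
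\begin{equation}\label{eq:scaled}
\lambda_j\lambda_i^{-2}W_{ij},
\end{equation}
for some $\lambda_j>0$ that equal $1$ on the input and output capsules.
\end{lemma}
\begin{proof}
By the identity principle, $F=F'$ everywhere. We proceed by induction on $l\ge1$. Suppose that layers $1,\dots,l-1$ are hidden in both networks, and that we have made their weights equal by renumbering, rotating and rescaling capsules of $\N'$.

\emph{Step 1: matched capsules lie in the same layer.} Let $j\in C_l$ be hidden. By Lemmas~\ref{lem:bu} and~\ref{lem:match}, there is a hidden $j'$ for which $X_{jj'}$ is essential.

If $j'$ lay below layer $l$, it would also be a capsule of $\N$. Two distinct capsules of $\N$ would then be silent with equal kernels at a point outside $B$, which is impossible.

Suppose that $j'$ lies above layer $l$. Since $y'_{j'}$ is not identically zero, $A'_{i'j'}\ne0$ for some $i'$, and $i'$ lies in layer $l$ or above. The odd map $y'_{i'}$ has a zero $p\in X_{jj'}$. After a perturbation, exactly $i'$ and $j'$ are silent in $\N'$ at $p$, and still $p\in X_{jj'}$. No capsule below layer $l$ is silent, so $y_j$ is analytic near $p$. Apply Lemma~\ref{lem:bend} with
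\[
y_1=y'_{i'},\qquad h=y'_{j'}-A'_{i'j'}z'_{i'},\qquad E_1=A'_{i'j'},\qquad h'=y_j,\qquad E'_1=0 .
\]
Here $Dh(p)=Dy'_{j'}(p)$ by \eqref{eq:dphi}, so the hypotheses follow from Lemma~\ref{lem:match}. We obtain $M(p)^{-1}A'_{i'j'}=0$, a contradiction.

So $j'$ lies in layer $l$. By symmetry, layer $l$ is either hidden in both networks or the output of both. In the second case we put $j'=j$, and $X_{jj}$ is essential by Lemma~\ref{lem:bu}.

\emph{Step 2: $A'_{j'}$ is a similarity times $A_j$.} For $l=1$ we have $Dy_j=A_j$, and this is Lemma~\ref{lem:match}. Let $l\ge2$, and let $i,k\in C_{l-1}$, possibly equal. The odd map $(y_i,y_k)$ has a zero $p\in X_{jj'}$. After a perturbation, exactly $i,k,j$ are silent in $\N$ at $p$. Let $h$ and $h'$ be $y_j$ and $y'_{j'}$ without the terms coming from $i$ and $k$. They are analytic near $p$, and Lemma~\ref{lem:bend} gives
\[
A'_{ij'}=M(p)A_{ij},\qquad A'_{kj'}=M(p)A_{kj}.
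\]
Consequently the same blocks are zero in both networks, and the ratio $\lambda=\|A'_{ij'}\|/\|A_{ij}\|$ is the same for all nonzero blocks. It follows that $(A'_{ij'})^\top A'_{kj'}=\lambda^2A_{ij}^\top A_{kj}$ for all $i,k$. So $A'_{j'}$ and $\lambda A_j$ have the same Gram matrix and the same number of rows. Hence $A'_{j'}=\lambda QA_j$ with $Q$ orthogonal. For an output capsule, $\lambda=1$.

\emph{Step 3: the matching is a bijection.} Step 2 gives $Z_j=Z'_{j'}$. By symmetry, every $j'\in C'_l$ also shares its zero set with some $j\in C_l$. By Lemma~\ref{lem:bu}, distinct capsules of one network have distinct zero sets. So $j\mapsto j'$ is a bijection. Renumbering, rotating and rescaling makes layer $l$ equal in both networks, and no rescaling is needed in the output layer.
\end{proof}

\subsection{Recovering the scales}

The limit network cannot see the factors $\lambda_j$. The next lemma shows that the second term of \eqref{eq:v} does.

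\begin{lemma}\label{lem:scale}
Let $\N$ be regular and let $l$ be a hidden layer. If real numbers $\mu_i$ satisfy
\begin{equation}\label{eq:dep}
\sum_{i\in C_l}\mu_i\|y_i\|^2\,\partial_iF\,z_i=0\quad\text{on }U,
\end{equation}
then all $\mu_i$ are zero.
\end{lemma}
\begin{proof}
By the identity principle, \eqref{eq:dep} holds on $\R^n$. Fix $j\in C_l$. By (R2) and Lemma~\ref{lem:bu}, $A_{jm}\ne0$ for some $m\in C_{l+1}$. At a point outside $B$ where $j$ and $m$ are silent, $Dy_m$ is surjective while $Dz_j=0$. So $A_{km}\neq0$ for some $k\ne j$. Put
\[
Y=\sum_{i\in C_l}\mu_i\|y_i\|^2A_{im}z_i .
\]

\emph{Step 1: if $m$ is the only silent capsule at $p\notin B$ and $P=Dy_m(p)$, then}
\begin{equation}\label{eq:conf}
Y(p)=0,\qquad P\xi\cdot DY(p)\xi=\kappa\|P\xi\|^2\quad\text{for some $\kappa\in\R$ and all $\xi$.}
\end{equation}
It suffices to show that $q=\|y_m\|^2$ divides $y_m\cdot Y$ as an analytic germ at $p$. Then \eqref{eq:conf} follows by comparing the terms of orders one and two. If $m$ is an output capsule, component $m$ of \eqref{eq:dep} reads $2y_m\cdot Y=0$, and we are done.

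Let $m$ be hidden. Since \eqref{eq:conf} is a closed condition, (R2) lets us assume $\partial_mF(p)\ne0$. We keep one component of $F$ for which this derivative is nonzero. Replace each $z_i$, $i\in C_l$, by $(1+\varepsilon\mu_i\|y_i\|^2)z_i$. The output becomes $\Phi(\varepsilon,x,\varphi(y_m+\varepsilon Y))$, where $\Phi$ is analytic near $(0,p,0)$. By \eqref{eq:dep}, its derivative at $\varepsilon=0$ vanishes. Multiplying this derivative by $\rho=\|y_m\|$ and using \eqref{eq:dphi} gives
\[
(y_m\cdot Y)(g\cdot y_m)+\rho\,\Psi(x,\rho)=0 .
\]
Here $\Psi$ is analytic near $(p,0)$, and $g(x)$ is the gradient of $\Phi(0,x,\cdot)$ at $0$, so $g(p)\ne0$. Write $\Psi(x,\rho)=\Psi_0(x,\rho^2)+\rho\Psi_1(x,\rho^2)$. Then
\[
\big[(y_m\cdot Y)(g\cdot y_m)+q\,\Psi_1(x,q)\big]^2=q\,\Psi_0(x,q)^2 ,
\]
which is an identity between analytic germs. The germ $q$ is prime, because its lowest term $\|P\xi\|^2$ is irreducible. It does not divide $g\cdot y_m$, which vanishes to order exactly one. So it divides $y_m\cdot Y$.

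\emph{Step 2.} By Lemma~\ref{lem:bu}, there is a point outside $B$ at which exactly $j,k,m$ are silent. Near it,
\[
y_m=h+\sum_{i\in\{j,k\}}A_{im}\varphi(y_i),\qquad
Y=H+\sum_{i\in\{j,k\}}\mu_i\|y_i\|^2A_{im}\varphi(y_i),
\]
with $h$ and $H$ analytic. Complete $(y_j,y_k,h)$ to analytic coordinates centred at this point. Take the curve \eqref{eq:curve} with $w=(w_j,w_k)$, where $w_j,w_k\ne0$, and $a=A_{jm}\varphi(w_j)+A_{km}\varphi(w_k)$. For small $t\ne0$, only $m$ is silent at $\gamma(t)$. We apply \eqref{eq:conf}, with $\xi$ in the directions of the coordinates $h$. It shows that $Y(\gamma(t))=0$ and that the symmetric part of the matrix $\partial_hH(\gamma(t))$ is a multiple of $I$.

Along $\gamma$, an analytic function takes the form $\alpha_0(t)+t|t|\alpha_1(t)$ with unique analytic germs $\alpha_0,\alpha_1$, so we may compare coefficients. Let $M_2(w)$ be the quadratic part of the Taylor series of $w\mapsto\partial_hH(w,0,0)$. The coefficient of $t^2$ in $\partial_hH(\gamma(t))$ is $M_2(w)$. Hence the symmetric part of $M_2(w)$ equals $\kappa(w)I$ for a scalar $\kappa(w)$. The coefficient of $t^3|t|$ in $H(\gamma(t))$ is $-M_2(w)a$. Hence $Y(\gamma(t))=0$ gives
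\[
\sum_{i\in\{j,k\}}\|w_i\|\,\big(M_2(w)-\mu_i\|w_i\|^2I\big)A_{im}w_i=0 .
\]
Since $\|w_j\|/\|w_k\|$ is not a rational function, both summands vanish identically. For almost all $w$, both vectors $A_{im}w_i$ are nonzero. Taking the inner product of each summand with its vector gives $\mu_j\|w_j\|^2=\kappa(w)=\mu_k\|w_k\|^2$. Therefore $\mu_j=0$.
\end{proof}

For $1\le l\le L$, the leading effect of routing in layer $l$ is
\[
R_l(x)=\sum_{j\in C_l}\frac{\partial F}{\partial y_j}\,e_j ,
\]
where $e_j$ is taken from Lemma~\ref{lem:expand} with $u=(z_i(x))_{i\in C_{l-1}}$.

\begin{lemma}\label{lem:layer}
Let $\N$ be regular, let $\N'$ have the weights \eqref{eq:scaled}, and let $f=f'$ on $U$. Suppose that in all layers below $l$ we have $\lambda_i=1$ and equal numbers of iterations. Then $\lambda_j=1$ for all $j\in C_l$, and $(r_l-r'_l)R_l=0$ on $U$.
\end{lemma}
\begin{proof}
Fix $x\in U$. On the input $tx$, layer $l$ receives the same vector $u$ in both networks. By \eqref{eq:limit}, $u/\tau\to(z_i(x))_{i\in C_{l-1}}$ as $t\downarrow0$, where $\tau=t^{2^{l-1}}$.

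Let $l<L$ and $\delta=2^{L-l}$. Write $y_j=A_ju$ and $z_j=\varphi(y_j)$. On a ball of radius $O(\|u\|^2)$ about $0$, the derivative of $G_l$ has Lipschitz constant $O(\|u\|^{2\delta-4})$. So Lemma~\ref{lem:expand} gives
\[
f=G_l(z)-\sum_j\|y_j\|^2\partial_jG_l(z)z_j+(r_l-1)\sum_j\partial_jG_l(z)D\varphi(y_j)e_j+O(\|u\|^{2\delta+4}).
\]
The three terms are homogeneous in $u$, of degrees $2\delta$, $2\delta+2$ and $2\delta+3$. For $\N'$ we have
\[
y'_j=\lambda_jy_j,\qquad G'_l(z')=G_l(z),\qquad \partial_jG'_l(z')z'_j=\partial_jG_l(z)z_j .
\]
Divide $f-f'=0$ by $\tau^{2\delta+2}$ and let $t\downarrow0$. This gives \eqref{eq:dep} with $\mu_j=\lambda_j^2-1$, so $\lambda_j=1$ by Lemma~\ref{lem:scale}. Now the first two terms agree exactly. Dividing by $\tau^{2\delta+3}$ gives $(r_l-r'_l)R_l(x)=0$.

For $l=L$ we already have $\lambda_j=1$. By \eqref{eq:s}, $f_j-f'_j=2(r_L-r'_L)\,y_j\cdot e_j+O(\|u\|^6)$, and we divide by $\tau^5$.
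\end{proof}

\begin{theorem}\label{thm:main}
Let $\N$ and $\N'$ be regular networks of any depths and widths, with $r_l=r'_l$ whenever both are defined. If $f=f'$ on $U$, then $\N$ and $\N'$ are equivalent. In particular, they have the same parse on every input in $\R^n$.
\end{theorem}
\begin{proof}
By \eqref{eq:limit}, $F=F'$ on $U$. By Lemma~\ref{lem:weights}, we may assume that $\N'$ has the weights \eqref{eq:scaled}. Applying Lemma~\ref{lem:layer} for $l=1,\dots,L$ in turn shows that all $\lambda_j$ equal $1$.
\end{proof}

\begin{corollary}\label{cor:stable}
Fix the capsules and the numbers of iterations, and let $\mathcal K$ be a compact semialgebraic set of regular weights. There are $c,\alpha>0$ such that, for all $W,W'\in\mathcal K$, the distance from $W'$ to the weights equivalent to $W$ is at most $c\,\max_{x\in[0,1]^n}\|f(x)-f'(x)\|^{\alpha}$.
\end{corollary}
\begin{proof}
\L ojasiewicz's inequality \cite[Theorem 6.4]{bm} states that if $a,b$ are subanalytic functions with compact graphs on the same set, and $a$ vanishes wherever $b$ does, then $|a|\le c|b|^\alpha$ for some $c,\alpha>0$. Take the distance for $a$ and the maximal output error for $b$. Both are continuous on $\mathcal K^2$. Both are subanalytic, because the exponential is used only on a bounded interval. Theorem~\ref{thm:main} gives the condition on their zeros.
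\end{proof}

\section{Almost all capsule networks are identifiable}\label{sec:generic}

In this section we show that regularity is typical. We then remove the assumptions on the weights and the routing iterations of the second network.

\subsection{Regularity}

We include tied weights, which we need in Section~\ref{sec:equi}. A \emph{$\nu$-matrix network} is a network whose capsules are $\nu\times k_i$ matrices, with the Frobenius inner product, and whose votes are $\hat u_{j|i}=v_iw_{ij}$ with $w_{ij}\in\R^{k_i\times k_j}$. These are the votes of \cite{hinton18}. Every network is a $1$-matrix network.

\begin{lemma}\label{lem:regular}
If $n_l/\nu-\nu+1>3d$ for $0\le l<L$, then the $\nu$-matrix network is regular for almost all $w$.
\end{lemma}
\begin{proof}
Place the $y_j$ and the $z_j$ of layer $l$ side by side to form matrices $y^l$ and $z^l$ with $\nu$ rows and $n_l/\nu$ columns. Then $y^l=z^{l-1}w^l/J_l$, where $w^l=(w_{ij})$, and $z^l$ has the same rank as $y^l$. If $z^0,\dots,z^{l-1}$ have rank $\nu$, then $(y^1,\dots,y^l)$ has a surjective derivative with respect to $w$. Indeed, this derivative is block triangular with surjective diagonal blocks.

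Let $\mathcal O$ be the open set of pairs $(w,x)$ for which $z^0,\dots,z^{L-1}$ all have rank $\nu$. The matrices of smaller rank have codimension $n_l/\nu-\nu+1>3d$. Considering the first layer at which the rank drops, we see that the complement of $\mathcal O$ has codimension greater than $3d$. The same holds for its fibre over almost every $w$.

For a set $S$ of non-input capsules, let $\mathcal Z_S=\{(w,x)\in\mathcal O:y_j=0\text{ for all }j\in S\}$. It is a semialgebraic $C^1$ manifold of codimension $\sum_{j\in S}d_j$. By Sard's theorem, almost every $w$ is a regular value of the projections of all $\mathcal Z_S$ to the weights. For such $w$, the derivative of $(y_j)_{j\in S}$ with respect to $x$ is surjective on the fibre of $\mathcal Z_S$. So $B$ lies in the fibre of the complement of $\mathcal O$, which proves (R1).

Let $j\in C_l$ be hidden, and take $(w,x)\in\mathcal Z_{\{j\}}$ with $F\ne0$. Since $F$ is homogeneous in $y^{l+1}$, Euler's identity gives $\partial F/\partial y^{l+1}\ne0$. Since $z_j=0$, changing the outgoing weights of $j$ changes none of the vectors $y_k$. Thus $\partial_jF$ is a nonzero linear function of these weights. The subset of $\mathcal Z_{\{j\}}$ on which $F\ne0$ and $\partial_jF=0$ therefore has empty interior. So its fibre over almost every $w$ has dimension less than $n-d_j$.

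Any other point of $Z_j\setminus B$ with $\partial_jF=0$ either lies outside the fibre of $\mathcal O$ or has a silent output capsule. These points also form a set of dimension less than $n-d_j$. As $Z_j\setminus B$ is a manifold of dimension $n-d_j$, (R2) follows.
\end{proof}

\subsection{Arbitrary weights and routing iterations}

For the rest of this section, fix the capsules, with $n_l>3d$ for $0\le l<L$. Let $\R^N$ be the space of weights. Regularity is a first-order condition on the weights, so it defines a semialgebraic set.

\begin{lemma}\label{lem:twin}
For almost all $W$, no irregular $W'\in\R^N$ has $F'=F$ on $U$.
\end{lemma}
\begin{proof}
Rotations and rescalings form a group of dimension
\[
\sigma=\sum_{j\notin C_0}\binom{d_j}{2}+\sum_{l=1}^{L-1}J_l .
\]
Let $\Sigma$ be the set of weights for which the first $d_j$ columns of every $A_j$ form an upper triangular matrix and every hidden $A_j$ has Frobenius norm one. It is a manifold of dimension $N-\sigma$.

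Every irregular network has the same $F$ as an irregular network in $\Sigma$. To see this, normalize the layers from the bottom up by QR decomposition and rescaling. If a hidden $A_j$ is zero when we reach it, give $j$ any normalized incoming weights and zero outgoing weights. This does not change $F$. The last capsule treated in this way keeps zero outgoing weights, so the result is again irregular.

The irregular points have empty interior in $\Sigma$. Otherwise that interior would contain a point whose triangular blocks are all invertible. Near this point, normalization with fixed signs on the diagonals is a continuous map from $\R^N$ to $\Sigma$. It fixes the point and does not affect regularity. An open subset of $\R^N$ would then be irregular, contrary to Lemma~\ref{lem:regular}. So the irregular points of $\Sigma$ form a set of dimension less than $N-\sigma$.

Fix a ball in $U$. Consider the semialgebraic set of pairs $(W',W)$ such that $W'\in\Sigma$ is irregular, $W$ is regular, and $F=F'$ on the ball. Lemma~\ref{lem:weights} applies to any two $W$ that occur with the same $W'$. So these $W$ lie in finitely many orbits of the group and form a set of dimension at most $\sigma$. The set of pairs therefore has dimension less than $N$, and so has the set of all $W$ that occur.
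\end{proof}

\begin{lemma}\label{lem:routing}
If $J_l\ge2$, then for almost all $W$ the function $R_l$ is not identically zero on $U$.
\end{lemma}
\begin{proof}
The function $R_l$ is continuous in $(W,x)$ and analytic where no capsule is silent. By the proof of Lemma~\ref{lem:regular}, the pairs with a silent capsule have codimension at least two, so their complement is connected and dense. If $R_l\ne0$ at one pair, then $R_l\neq0$ at almost all pairs, and Fubini's theorem finishes the proof.

To find such a pair, choose $x$ and the lower layers so that $u=(z_i)_{i\in C_{l-1}}\ne0$. Choose $A_j$ with $y_j\ne0$ for one $j\in C_l$, and set the other weights of layer $l$ to zero. Then
\[
y_j\cdot e_j=(J_l-1)\|y_j\|\sum_i(y_j\cdot A_{ij}u_i)^2>0,
\]
because $\sum_iy_j\cdot A_{ij}u_i=\|y_j\|^2$. This settles the case $l=L$. For $l<L$, let $\zeta$ be the present value of $y_j$. With a chain of rank-one weights, we make one component of $G_l$ equal to $(\zeta\cdot z_j)^{2^{L-l}}$. Both $\zeta\cdot z_j$ and $\zeta\cdot D\varphi(y_j)e_j=2\|y_j\|\,y_j\cdot e_j$ are positive, so $R_l\ne0$.
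\end{proof}

\begin{theorem}\label{thm:generic}
Suppose that $n_l>3d$ for $0\le l<L$. For almost all weights, $\N$ is regular and has the following property. If $\N'$ has the same capsules, arbitrary weights and arbitrary numbers of iterations, and $f'=f$ on $U$, then $\N'$ is equivalent to $\N$, and $r'_l=r_l$ in every layer with at least two capsules.
\end{theorem}
\begin{proof}
By \eqref{eq:limit} and Lemmas~\ref{lem:regular} and~\ref{lem:twin}, both networks are regular. By Lemma~\ref{lem:weights}, we may assume that $\N'$ has the weights \eqref{eq:scaled}. Every hidden layer has at least two capsules, since $n_l>3d$. Now apply Lemmas~\ref{lem:layer} and~\ref{lem:routing} for $l=1,\dots,L$ in turn.
\end{proof}

In a layer with one capsule, all coupling coefficients equal $1$ and routing has no effect. In every other layer of a typical network, no change of weights can make up exactly for removing an iteration. The deep networks trained in \cite{peer} have $d=16$ and at least $384$ neurons in each layer below the output. So Theorem~\ref{thm:generic} applies to their bias-free RBA layers at every depth.

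\section{Invariant outputs force equivariant capsules}\label{sec:equi}

Let $\Gamma$ be a group of invertible linear maps of $\R^n$. We call it \emph{admissible} if every $g\in\Gamma$ maps input capsules onto input capsules, that is, $(gx)_{gi}=g_ix_i$ for a permutation $i\mapsto gi$ and invertible matrices $g_i$. If $r_1=1$, so that the first layer does not route, we call every $\Gamma$ admissible. Let $v^l$ be the vector of all capsules in layer $l$, and let $W^l$ be the $n_l\times n_{l-1}$ matrix with blocks $W_{ij}$. The following argument is the reduction of \cite{shahverdi}, applied to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:equi}
Let $\N$ be regular and $\Gamma$ admissible, and suppose that $f(gx)=f(x)$ for all $g\in\Gamma$ and $x\in U$. Then for each $g$ there are a unique permutation $j\mapsto gj$ of each layer $l\geq1$, trivial on the output, and unique orthogonal matrices $Q_{g,j}$ such that
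\[
v_{gj}(gx)=Q_{g,j}\,v_j(x)\qquad\text{for all }x\in\R^n .
\]
In the layers $l\ge2$ we have $c_{gi,gj}(gx)=c_{ij}(x)$, and this also holds for $l=1$ if $g$ permutes the input capsules. The permutations and matrices combine to orthogonal representations $T_l$ of $\Gamma$ on $\R^{n_l}$. With $T_0(g)=g$, they satisfy
\begin{equation}\label{eq:intertwine}
W^l\,T_{l-1}(g)=T_l(g)\,W^l\qquad(1\le l\le L).
\end{equation}
\end{theorem}
\begin{proof}
Replace $W^1$ by $W^1g$. By admissibility, the new network has the capsule vectors $v_j(gx)$. Its limit network has the vectors $y_j(gx)$, so it is regular. By Theorem~\ref{thm:main} it is equivalent to $\N$. This gives the permutations, the matrices, and all the stated identities.

For uniqueness, suppose that $v_k=Qv_j$ identically, for capsules $j,k$ of one layer and an orthogonal $Q$. By \eqref{eq:limit}, $z_k=Qz_j$. So $Z_k=Z_j$, and $k=j$ by Lemma~\ref{lem:bu}. As $y_j$ has a surjective derivative at one of its zeros, the values of $z_j$ span $\R^{d_j}$. Hence $Q=I$. Uniqueness and $v^l(gx)=T_l(g)v^l(x)$ now give $T_l(gg')=T_l(g)T_l(g')$.
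\end{proof}

For $g=-I$ we get $gj=j$ and $Q_{g,j}=-I$, which is the mechanism found in \cite{peer}. We now turn to changes of viewpoint in $\nu$-dimensional space.

\begin{corollary}\label{cor:matrix}
Let the input capsules be matrices with $\nu\ge3$ rows, and let $\nu\times\nu$ matrices act on all of them by left multiplication.
\begin{enumerate}
\item A regular network has $SO(\nu)$-invariant outputs if and only if it is equivalent to a $\nu$-matrix network.
\item No regular network has $SL(\nu)$-invariant outputs.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) In a $\nu$-matrix network, an orthogonal $g$ commutes with the votes and preserves inner products. So it multiplies every capsule by $g$ and leaves the outputs unchanged.

For the converse, apply Theorem~\ref{thm:equi}. Every element of $SO(\nu)$ has roots of all orders, so the permutations are trivial. By \eqref{eq:intertwine}, $Q_{g,j}A_j=A_jT_{l-1}(g)$. The matrix $A_j$ is surjective, because $Dy_j$ is surjective somewhere. So the representation $g\mapsto Q_{g,j}$ is a quotient of $T_{l-1}$. By induction on $l$, it is isomorphic to a sum of copies of the standard representation. Isomorphic orthogonal representations are orthogonally isomorphic, by polar decomposition. After rotating the capsules, every $Q_{g,j}$ is therefore left multiplication by $g$ on $\nu\times k_j$ matrices. By \eqref{eq:intertwine}, each $\nu\times\nu$ block of $W_{ij}$ then commutes with $SO(\nu)$. Since $\nu\ge3$, it is a multiple of $I$. This means that $W_{ij}v_i=v_iw_{ij}$.

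(2) By \eqref{eq:intertwine}, invariance would give $\|W^1gx\|=\|W^1x\|$ for all $g\in SL(\nu)$. If $x$ is supported in a single row, diagonal matrices $g\in SL(\nu)$ make $gx$ arbitrarily small, so $W^1x=0$. These $x$ span $\R^n$. Hence $W^1=0$, contrary to (R1).
\end{proof}

By Lemma~\ref{lem:regular}, regular $\nu$-matrix networks exist at every depth. The hypotheses of Theorem~\ref{thm:equi} are thus met by networks with continuous groups of symmetries.

\section{Conclusion}\label{sec:conclusion}

The outputs of a regular capsule network determine its parts, their poses up to a fixed choice of frame, and the assignment of parts to wholes. If the outputs are invariant under an admissible group, every layer carries a representation of that group. For spatial rotations this forces matrix capsules. The sign symmetry that limits what these networks can express is also what guarantees the intersections on which the proof rests.

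The theorems do not say that training reaches an invariant network, or that the parts it finds are meaningful to a person. The constants in Corollary~\ref{cor:stable} are not explicit. Our proof does not cover RBA with biases, where the capsules are no longer odd, or EM-routing. Identifiability in these two cases remains open.

\end{document}
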